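# On Admissibility of Bayesian Wavelet Estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Thresholding estimators have good convergence rates, but none of them is admissible under squared error. We study their exact optimality under absolute error, the loss that defines the posterior median. For term-by-term estimators with bounded risk we solve the problem in every dimension: such an estimator is admissible if and only if it is the posterior median of a product prior satisfying Brown's recurrence condition. No smoothness of the rule or the prior is assumed. In particular, soft thresholding is admissible for any number of coefficients, while the Bayes Factor rule, that is, hard thresholding, is admissible exactly when there are at most two. For dependent priors and bounded risk, recurrence is always sufficient. It is also necessary if the prior is spherically symmetric or its marginal density varies subexponentially. For these three classes of priors, the posterior median is admissible exactly when the posterior mean is.

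*Key words:* absolute error loss, admissibility, Bayes Factor, posterior mean, posterior median, recurrence, Stein phenomenon, thresholding, wavelets

## 1. Introduction

Suppose that a function $f$ is observed with noise on a regular grid,

$$y_i=f(i/n)+\epsilon z_i,\qquad i=1,\ldots,n, \tag{1}$$

where the $z_i$ are independent $N(0,1)$ variables and $\epsilon$ is known. An orthogonal wavelet transform turns (1) into the problem of estimating a normal mean vector. A Bayesian wavelet estimator puts a prior on this vector and reports a summary of the posterior.

Abramovich, Amato & Angelini (2004) asked whether such estimators are optimal in the frequentist sense. They compared the posterior mean, the posterior median and the Bayes Factor rule by their rates over Besov spaces, and found that the first two behave alike. Rates are by now well understood (Johnstone & Silverman, 2005; Zhang, 2005; Pensky, 2006). They do not answer the basic finite-sample question: can a given estimator be improved for all $f$ at once?

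For the posterior mean and squared error, Brown (1971) gave the answer. Admissibility is then equivalent to a recurrence property of the marginal density. His proof rests on an explicit formula for the posterior mean, and his theorem excludes every thresholding rule. The posterior median was brought into wavelet estimation precisely because it thresholds (Abramovich *et al.*, 1998). Its natural loss is absolute error, for which there is no such formula.

Much less is known for this loss. In one dimension the monotone rules form a complete class (Karlin & Rubin, 1956; Brown *et al.*, 1976), and Karlin (1957) studied their admissibility when there are finitely many actions. The best invariant estimator was treated for general losses by Brown (1966) and Brown & Fox (1974). Brown (1979) proposed a heuristic for general losses, based on smooth expansions. These do not cover thresholding rules, whose priors have atoms and may have gaps. More recently, Barnes *et al.* (2024) proved that only Gaussian priors have linear posterior medians, and Barnes & Dytso (2025) studied the stability of this fact.

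We prove a counterpart of Brown's theorem for absolute error that needs no local regularity of the prior. It characterizes all admissible term-by-term estimators with bounded risk in every dimension, and hence all admissible estimators with bounded risk of a single normal mean. The main difficulty is necessity. We must show that a prior under which a given rule is nearly Bayes is nearly proportional to the prior of that rule, and that the error is controlled at the correct quadratic order.

Section 2 describes the loss, the priors and the estimators. Section 3 states the main results, and section 4 applies them to the usual thresholding rules. Section 5 discusses what remains open. Proofs are collected in the appendix.

## 2. The model

### 2.1. Wavelet coefficients and the loss

After the wavelet transform and division by the noise level, (1) becomes

$$Y\sim N_d(\theta,I),\qquad \theta\in\mathbb R^d,$$

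where $d=n$, or $d<n$ if only some of the coefficients are considered. Thresholds are thus measured in units of the noise level. The loss is

$$L(a,\theta)=\sum_{i=1}^d c_i|a_i-\theta_i|,\qquad c_i>0. \tag{2}$$

With weight $2^{j(s-1/2)}$ at resolution level $j$, this is the sequence norm of the Besov space $B^s_{1,1}$. Our results do not depend on the weights.

The risk of an estimator $\delta$ is $R(\theta,\delta)=E_\theta L(\delta(Y),\theta)$. The estimator is *admissible* if no other estimator has risk at most as large everywhere and smaller somewhere. It is *term-by-term* if $\delta_i(y)=m_i(y_i)$ for some functions $m_i$.

We write $\phi$ for the standard normal density in any dimension, $|x|$ for the Euclidean norm, $\|x\|=\sum_i|x_i|$, and $e_i$ for the coordinate vectors.

### 2.2. Prior model

A *prior* is a non-zero Borel measure $G$ on $\mathbb R^d$, possibly of infinite mass, whose marginal density

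$$p(y)=\int\phi(y-\theta)\,G(d\theta)$$

is finite everywhere. We shall mostly assume that, for some $B<\infty$,

$$|\partial_i\log p(y)|\le B\qquad\text{for all } i \text{ and } y. \tag{3}$$

This condition allows atoms, gaps and singular parts. By lemma 1 below, it is equivalent to bounded risk.

A positive continuous function $p$ is *recurrent* if

$$\inf_\psi\int|\nabla\psi|^2\,p\,dy=0, \tag{4}$$

where $\psi$ runs over the compactly supported Lipschitz functions with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]^d$. This is the variational form of recurrence for the diffusion with generator $p^{-1}\operatorname{div}(p\nabla)$.

An integrable $p$ is recurrent. For $d=1$, condition (4) says that $1/p$ has infinite integral over both half-lines. For radial $p$, it says that $\int_1^\infty dr/\{r^{d-1}p(r)\}=\infty$.

**Theorem 1 (Brown, 1971)**
*Let $G$ satisfy* (3). *Its posterior mean is admissible under squared error if and only if $p$ is recurrent.*

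We use theorem 1 only in corollary 1.

### 2.3. Bayesian wavelet estimators

The posterior mean is $y+\nabla\log p(y)$. It is analytic, so it cannot threshold.

The Bayes rule for (2) is the *posterior median* $m(y)$, whose $i$th coordinate is a median of $\theta_i$ given $Y=y$. By the strict monotone likelihood ratio property, when $y_i$ increases every new median of $\theta_i$ is at least as large as every old one. Hence $m_i$ is non-decreasing in $y_i$ and is unique almost everywhere.

The Bayes Factor rule of Vidakovic (1998) keeps or kills each coefficient according to the posterior odds that it is zero. For the priors of Abramovich *et al.* (2004), it is hard thresholding with level-dependent thresholds.

**Lemma 1**
*The following are equivalent: condition* (3); *the posterior median has bounded risk under* (2); *the posterior mean has bounded risk under squared error. Under* (3), *$|m_i(y)-y_i|\le B+2$.*

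To treat rules that are given by a formula, we need a prior for them. The next lemma is an auxiliary tool. It is a continuous analogue of Karlin's (1957) results for finitely many actions. Barnes *et al.* (2025) used a similar passage to the limit for Poisson data.

**Lemma 2**
*Let $m:\mathbb R\to\mathbb R$ be non-decreasing with $m(y)-y$ bounded. Then $m$ is the posterior median of a prior satisfying* (3).

## 3. Main results

From now on, admissibility refers to the loss (2) unless stated otherwise. The first result holds for arbitrary estimators and arbitrary dependence between the coefficients.

**Theorem 2 (sufficiency)**

1. *Every admissible estimator with bounded risk is almost everywhere the posterior median of a prior satisfying* (3).
2. *If $G$ satisfies* (3) *and $p$ is recurrent, then its posterior median is admissible.*

The first assertion is a complete class theorem of the kind introduced by Sacks (1963). Our main result is the converse of the second.

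**Theorem 3 (necessity)**
*Let $G$ satisfy* (3) *and at least one of the following conditions:*

(a) *$G$ is a product of one-dimensional priors;*

(b) *$G$ is spherically symmetric;*

(c) *for every $\varepsilon>0$ there is $C_\varepsilon$ such that $p(x)\le C_\varepsilon e^{\varepsilon|x-y|}p(y)$ for all $x,y$.*

*If the posterior median is admissible, then $p$ is recurrent.*

Theorems 1–3 give an exact form to the similarity between the mean and the median that Abramovich *et al.* (2004) observed for rates.

**Corollary 1**
*For every prior as in theorem 3, the posterior median is admissible under absolute error if and only if the posterior mean is admissible under squared error.*

For term-by-term estimators the characterization is complete.

**Theorem 4**
*A term-by-term estimator $(m_1(y_1),\ldots,m_d(y_d))$ with bounded risk is admissible if and only if both of the following hold:*

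1. *each $m_i$ is almost everywhere equal to a non-decreasing function;*
2. *the function $\prod_i p_i(y_i)$ is recurrent, where $p_i$ is the marginal density of any prior with posterior median $m_i$.*

## 4. Examples

The priors need not be computed, because the size of $p_i$ can be read off from the tails of $m_i$ (lemma 10).

**Corollary 2**
*Let $d\le2$. If each $m_i$ is non-decreasing, $m_i(y)-y$ is bounded and $|m_i(y)|\le|y|$, then the estimator is admissible.*

Say that a non-decreasing rule $m$ has *index* $\gamma\in[0,\infty)$ if

$$y-m(y)=\gamma/y+O(y^{-2}),\qquad |y|\to\infty .$$

Say that it has index $\infty$ if $y-m(y)$ is bounded and $y\{y-m(y)\}\to\infty$.

**Corollary 3**
*Let $m_i$ have index $\gamma_i$, and put $d^*=\sum_i(1-\gamma_i)_+$. The estimator is admissible if and only if either $d^*<2$, or $d^*=2$ and at most one $\gamma_i$ equals $1$.*

When one rule with threshold $\lambda>0$ is applied to $d$ coefficients, we obtain the following.

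| Rule | $m(y)$ for $y>0$ | Index | Admissible |
|---|---|---|---|
| Soft | $(y-\lambda)_+$ | $\infty$ | for every $d$ |
| Non-negative garrote | $(y-\lambda^2/y)_+$ | $\lambda^2$ | iff $\lambda^2\ge1-2/d$ |
| Hard (Bayes Factor) | $y\,I(y\ge\lambda)$ | $0$ | iff $d\le2$ |
| Firm, SCAD | $y$ for large $y$ | $0$ | iff $d\le2$ |

Level-dependent thresholds are covered as well. For instance, soft thresholding of all wavelet coefficients with the scaling coefficient left unchanged has $d^*=1$. It is therefore admissible for every $n$, in particular with the universal threshold of Donoho & Johnstone (1994).

The Bayes Factor estimator has $d^*=n$ and is inadmissible for $n\ge3$. Its discontinuity does no harm. The defect is that it leaves large coefficients unshrunk.

## 5. Discussion and concluding remarks

Under squared error, exact zeros and admissibility are incompatible. Under absolute error, a monotone rule with bounded risk may have any pattern of flat pieces and jumps on a bounded set. Only its tails matter, and they must meet the condition that Brown found for the posterior mean.

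The proof of necessity replaces Brown's formula by a conservation law. For every monotone rule with bounded risk there is a direction in which it can be perturbed without changing the risk to first order at any $\theta$. This direction is built from the prior of the *inverse* rule, and its size is comparable to $1/p$ (lemma 7).

Three limitations should be stated.

First, we have not proved necessity for dependent priors outside (b) and (c), and we do not know whether it holds. For a general prior satisfying (3), the proof shows only that $\inf_x p(x)e^{\varepsilon|x-y|}$ must be recurrent for some $\varepsilon>0$.

Second, we assume bounded risk, which excludes Gaussian slabs. The posterior median for a proper prior with Gaussian slabs is nevertheless admissible, because it is a unique Bayes rule with finite Bayes risk.

Third, $d$ is finite. Admissibility of soft thresholding for the whole infinite sequence in the white noise model remains open.

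## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

For an estimator $\delta$ and a prior $H$ with marginal density $h$, let $D_H(y)$ be the posterior expected loss of $\delta(y)$ minus the smallest possible posterior expected loss. The *regret* is

$$\Delta(\delta,H)=\int D_H(y)\,h(y)\,dy .$$

For finite $H$ and $\delta$ of bounded risk, this is the excess Bayes risk of $\delta$. It is a sum of non-negative terms, one for each coordinate, so the weights in (2) change it only by a bounded factor. We therefore take $c_i=1$.

### Appendix A1: Proofs of lemmas 1 and 2

The function $\Lambda(y)=\log p(y)+|y|^2/2$ is convex, and $E(e^{x\cdot\theta}\mid y)=e^{\Lambda(y+x)-\Lambda(y)}$. Markov's inequality and convexity give

$$\begin{aligned}
P(\theta_i\ge a\mid y)\ge\tfrac14\ &\Longrightarrow\ \partial_i\Lambda(y+e_i)\ge a-\log4,\\
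P(\theta_i\le a\mid y)\ge\tfrac14\ &\Longrightarrow\ \partial_i\Lambda(y-e_i)\le a+\log4 .
\end{aligned} \tag{5}$$

For any vector $a$, convexity also gives $(\nabla\Lambda(y)-a)\cdot x\le(\nabla\Lambda(y+x)-a)\cdot x$. Integrating over the half of the unit ball where the left side is positive, we get

$$|\nabla\Lambda(y)-a|\le C\int_{|x|\le1}|\nabla\Lambda(y+x)-a|\,dx. \tag{6}$$

*Proof of lemma 1.* If the median has bounded risk, then $\int_{|x|\le2}|m(y+x)-y|\,dx\le C$ for all $y$. By (5), the right side of (6) with $a=y$ is bounded. The same is immediate if the mean $\nabla\Lambda$ has bounded risk. In both cases (3) follows.

Conversely, (3) bounds $\nabla\Lambda(y)-y$ and gives

$$E\big(e^{x\cdot(\theta-y)}\mid y\big)=e^{|x|^2/2}\,\frac{p(y+x)}{p(y)}\le e^{|x|^2/2+B\|x\|}. \tag{7}$$

Taking $x=\pm2e_i$ yields $P(\pm(\theta_i-y_i)\ge B+2\mid y)\le e^{-2}$. Hence $|m_i(y)-y_i|\le B+2$. ∎

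**Lemma 3**
*Let $\delta$ be locally integrable, and suppose that $D_{H_k}\to0$ in $L^1_{\rm loc}$ for some priors $H_k$. Then $\delta$ is almost everywhere the posterior median of a prior.*

*Proof of lemma 3.* Put $s=2D_{H_k}(y)+1$. The event $\theta_i\ge\delta_i(y)-s$ has posterior probability at least $1/4$. Otherwise, lowering $\delta_i(y)$ by $s$ would save at least $s/2>D_{H_k}(y)$. The same holds for the event $\theta_i\le\delta_i(y)+s$.

By (5), the gradients $\nabla\Lambda_k$ are bounded in $L^1_{\rm loc}$. By (6), they are locally uniformly bounded. So the posteriors at $y=0$ have locally uniformly bounded moment generating functions. A subsequence converges weakly to a probability measure $\nu$, together with the integrals of all continuous functions of at most exponential growth.

Let $G=\nu/\phi$. All posterior expected losses converge to those under $G$. Along a further subsequence $D_{H_k}\to0$ almost everywhere, so $D_G=0$ almost everywhere. ∎

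*Proof of lemma 2.* First let $m$ be a step function with values $x_0<\dots<x_N$ and jump points $y_1<\dots<y_N$. Let $\beta_l$ be the primitive of $m-x_l$ whose minimum is zero. Then $\beta_l(y_j)$ is non-decreasing in $j$ for $j>l$, and non-increasing in $j$ for $j\le l$.

Hence there is a Markov chain on $\{0,\ldots,N\}$ that moves from $l$

- to a state $\ge j$ with probability $\frac12e^{-\beta_l(y_j)}$, for each $j>l$;
- to a state $<j$ with probability $\frac12e^{-\beta_l(y_j)}$, for each $1\le j\le l$;

and otherwise stays at $l$. Under a stationary distribution $\pi$, the flows across each cut balance:

$$\sum_{l<j}\pi_le^{-\beta_l(y_j)}=\sum_{l\ge j}\pi_le^{-\beta_l(y_j)}.$$

Now $e^{-\beta_l(y)}$ equals $\phi(y-x_l)$ times a function of $l$ and a function of $y$. So some prior on $\{x_l\}$ has posterior weights proportional to $\pi_le^{-\beta_l(y)}$. For this prior $P(\theta\ge x_j\mid y_j)=1/2$ for every $j$, and its median is $m$.

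For general $m$, take such step functions $m_k\to m$ in $L^1_{\rm loc}$, with priors $H_k$. For the rule $m$ we have $D_{H_k}\le|m-m_k|$, so lemma 3 applies. By monotonicity and continuity of the posterior, $m(y)$ is a median at every $y$. Lemma 1 gives (3). ∎

### Appendix A2: Proofs of the main results

We begin with a form of Stein's (1955) necessary condition.

**Lemma 4**
*Let $\delta$ be admissible with bounded risk. For every $\varepsilon>0$ there is a finitely supported $H$ with $H\{0\}=1$ and $\Delta(\delta,H)\le\varepsilon$.*

*Proof of lemma 4.* Let $\theta^0=0,\theta^1,\ldots$ be distinct and dense. Write $x_l(\delta')=R(\theta^l,\delta')-R(\theta^l,\delta)$. Suppose that for every $k$ some estimator $\delta_k$ satisfies

$$x_0<-\varepsilon,\qquad x_l<1/k\quad(1\le l\le k). \tag{8}$$

The $\delta_k$ are bounded in $L^1(\phi)$. By Komlós (1967), any such sequence has a subsequence whose Cesàro means converge almost everywhere, say to $\delta'$. Convexity and Fatou's lemma give $x_0(\delta')\le-\varepsilon$ and $x_l(\delta')\le0$ for all $l$. The risk of $\delta'$ is lower semicontinuous and that of $\delta$ is continuous. Thus $\delta'$ dominates $\delta$, a contradiction.

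So for some $k$ the open orthant (8) misses the convex set of vectors that majorize some $x(\delta')$. Separation gives $q_l\ge0$, not all zero, such that

$$\sum_{l\ge0} q_lx_l(\delta')\ge-\varepsilon q_0+k^{-1}\sum_{l\ge1}q_l\qquad\text{for all }\delta'.$$

Taking $\delta'=\delta$ shows that $q_0>0$. Put $H\{\theta^l\}=q_l/q_0$. ∎

In lemmas 5–9, $G$ is a prior on $\mathbb R$ satisfying (3), with median $m$. **All constants there depend only on $B$.** Put $A=B+2$ and $K=2B+6$. By (7),

$$G([x-A,x+A])\asymp p(x). \tag{9}$$

For any prior $H$ define

$$F_H(y,u)=\int\operatorname{sign}(\theta-u)\,\phi(y-\theta)\,H(d\theta),\qquad
r_H(y)=\int|\theta-m(y)|\,\phi(y-\theta)\,H(d\theta).$$

By (3) and (9), $r_G\asymp p$.

The derivative of $F_G(y,u)/\phi(y-u)$ in $y$ equals $\int|\theta-u|\phi(y-\theta)G(d\theta)/\phi(y-u)$, which is positive. So $F_G(\cdot,u)$ changes sign exactly once, at a point $\lambda(u)$. The function $\lambda$ is non-decreasing, and $b(u)=\lambda(u)-u$ satisfies $|b|\le A$. Moreover $\lambda$ is an inverse of $m$: we have $m(y)\ge u$ for $y>\lambda(u)$, and $m(y)\le u$ for $y<\lambda(u)$. The same derivative and (9) give

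$$|F_G(y,u)|\asymp p(u)\,|y-\lambda(u)|\qquad\text{for }|y-u|\le A', \tag{10}$$

for any fixed $A'$, with constants that also depend on $A'$.

The *imbalance* of $H$ is $\xi(u)=F_H(\lambda(u),u)$. It vanishes when $H=G$. Define

$$Tv(\theta)=\int\operatorname{sign}(\theta-u)\,k(u,\theta)\,v(u)\,du,\qquad
k(u,\theta)=\frac{\phi(\lambda(u)-\theta)}{2\phi(b(u))}.$$

By Fubini's theorem,

$$\int Tv\,dH=\int\frac{v\,\xi}{2\phi(b)}\,du,\qquad\text{so}\qquad\Big|\int Tv\,dH\Big|\le C\int|v|\,|\xi|\,du . \tag{11}$$

Let $T_1$ and $T_2$ be defined like $T$, with $k$ replaced by $\partial_\theta k=(\lambda(u)-\theta)k$ and by $\partial_\theta^2k$. All three kernels are bounded by $Ce^{-(\theta-u)^2/4}$. Since $k(u,u)=1/2$, almost everywhere

$$(Tv)'=v+T_1v,\qquad (T_1v)'=bv+T_2v. \tag{12}$$

**Lemma 5**
*With $\bar h(u)=\int e^{-(u-\theta)^2/4}H(d\theta)$,*

$$\Delta(m,H)=\iint|F_H(y,u)|\,I\{F_H(y,u)(y-\lambda(u))<0\}\,dy\,du\ \ge\ c\int\frac{\xi^2}{\bar h}\,du. \tag{13}$$

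*Proof of lemma 5.* The convex function $u\mapsto\int|u-\theta|\phi(y-\theta)H(d\theta)$ has derivative $-F_H(y,u)$ almost everywhere. Its value at $m(y)$ therefore exceeds its minimum by

$$\int_{u<m(y)}(F_H)_-\,du+\int_{u>m(y)}(F_H)_+\,du .$$

Integrating over $y$ gives the equality.

For $|y-\lambda(u)|\le1$, both $|F_H|$ and $|\partial_yF_H|$ are at most $C_0\bar h(u)$. So within distance $|\xi|/(2C_0\bar h)$ of $\lambda(u)$, the function $F_H$ has the sign of $\xi$ and modulus at least $|\xi|/2$. The indicator equals one on one half of this interval. ∎

**Lemma 6**
*Let $H=G$, or let $H$ be finitely supported. Let $\chi$ be locally Lipschitz with $(|\chi|+|\chi'|)\,p\,e^{|\theta|}$ bounded. Then*

$$\int\chi\,dH=\int\frac{\chi(m(y))\,r_H(y)}{2\phi(y-m(y))}\,dy+\int T(\chi'-b\chi)\,dH. \tag{14}$$

*In particular, $G$ is the image under $m$ of the measure $r_G(y)\,dy/\{2\phi(y-m(y))\}$.*

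*Proof of lemma 6.* Fix $\theta$ and let $\beta(y)=\int_{\lambda(\theta)}^y\{m(x)-\theta\}\,dx\ge0$. Let $V$ have the probability density $\frac12|\beta'|e^{-\beta}$. For almost every $u>\theta$ we have $P(m(V)>u)=\frac12e^{-\beta(\lambda(u))}$. The same expression equals $P(m(V)<u)$ for almost every $u<\theta$. Hence, for $X$ with $X'$ of at most exponential growth,

$$X(\theta)=EX(m(V))+\frac12\int\operatorname{sign}(\theta-u)\,e^{-\beta(\lambda(u))}X'(u)\,du. \tag{15}$$

If $u=m(y)$ or $y=\lambda(u)$, then computing the area $\beta(y)$ in the other order gives $\beta(y)=\int_\theta^u\{y-\lambda(x)\}\,dx$. Equivalently,

$$e^{-\beta(y)}=\frac{\phi(y-\theta)}{\phi(y-u)}\,\exp\Big(\int_\theta^ub\Big).$$

With $X(u)=\chi(u)\exp(-\int_\theta^ub)$, equation (15) becomes

$$\chi(\theta)=\int\frac{|\theta-m(y)|\,\phi(y-\theta)}{2\phi(y-m(y))}\,\chi(m(y))\,dy+T(\chi'-b\chi)(\theta).$$

Integrate this against $H$. For $H=G$ the last term contributes zero by (11). ∎

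Let $\omega(x)=\frac K2e^{-K|x|}$, $\eta_t(u)=\int_{-\infty}^{u-t}\omega$ and $\Omega_t(x)=e^{-K|x-t|}/p(x)$. The next lemma is the conservation law.

**Lemma 7**
*There is a function $v_0\asymp1/p$ with $Tv_0=0$, such that the functions $\chi_t=-T(\eta_tv_0)$ satisfy*

$$\chi_t\asymp\Omega_t,\qquad|\chi_t'|+|\chi_t''|\le C\Omega_t,\qquad\int\chi_t\,dG=1,\qquad\partial_t\chi_t=T\big(\omega(\cdot-t)v_0\big).$$

*Proof of lemma 7.* By lemma 2, $\lambda$ is the posterior median of a prior $G^*$. By (5), its marginal $p^*$ satisfies (3) with constant $B+5$. Put

$$v_0(u)=\int|x-\lambda(u)|\,\phi(u-x)\,G^*(dx)\asymp p^*(u).$$

Apply lemma 6 to $G^*$. It shows that $G^*$ is the image under $\lambda$ of $v_0(u)\,du/\{2\phi(b(u))\}$. By (12) and the monotonicity of $\lambda$,

$$(Tv_0)'(\theta)-b(\theta)\,Tv_0(\theta)=v_0(\theta)-\int|\lambda(\theta)-\lambda(u)|\,k(u,\theta)\,v_0(u)\,du=0 .$$

It therefore suffices to find one zero of $Tv_0$. Choose $x_0$ with $G^*\{x_0\}=0$, and let $\theta_0=\sup\{u:\lambda(u)<x_0\}$. Then $\lambda(\theta_0-)\le x_0\le\lambda(\theta_0+)$. So $x_0$ is a median of the $G^*$-posterior at the observation $\theta_0$, and

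$$Tv_0(\theta_0)=\int\operatorname{sign}(x_0-x)\,\phi(x-\theta_0)\,G^*(dx)=0 .$$

Thus $Tv_0=0$. Since $\eta_t$ is increasing, it follows that

$$\chi_t(\theta)=\int|\eta_t(\theta)-\eta_t(u)|\,k(u,\theta)\,v_0(u)\,du\asymp\omega(\theta-t)\,p^*(\theta).$$

Using $Tv_0=0$ again, $\chi_t'$ is the same integral with $\partial_\theta k$ in place of $k$. This expression and its derivative are bounded by $C\omega(\theta-t)p^*(\theta)$.

The formula for $\partial_t\chi_t$ follows from the definition. Together with (11), it shows that $\int\chi_t\,dG$ does not depend on $t$. By (9) and the choice of $K$, this integral is comparable to $p(t)p^*(t)$. Rescale $G^*$ to make it equal to one. Then $p^*\asymp1/p$, which completes the proof. ∎

In several dimensions we need a version of $\chi_t$ that is a Gaussian convolution.

**Lemma 8**
*For each $j\in\mathbb Z$ there are functions $g_j$ and $w_j$, bounded in modulus by $C\Omega_j$, such that*

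$$\phi*g_j\asymp\Omega_j,\qquad \phi*g_{j+1}-\phi*g_j=Tw_j .$$

*Proof of lemma 8.* Let $N_l(g)=\max_{s\le l}\operatorname{ess\,sup}|g^{(s)}|/\Omega_j$. The function $\log\Omega_j$ has Lipschitz constant $K+B$. Hence $T$, $T_1$ and $T_2$ are bounded for $N_0$, uniformly in $j$.

We claim that for every $\varepsilon>0$ there is a finitely supported signed measure $q_\varepsilon$, independent of $j$, such that

$$N_1(g-\phi*q_\varepsilon*g)\le\varepsilon N_2(g). \tag{16}$$

Indeed, the inequality holds with $\varepsilon/2$ if $\phi*q_\varepsilon$ is replaced by the uniform density on a short interval around zero. By the Hahn–Banach theorem and completeness of the normal location family, the translates of $\phi$ span a dense subspace of $L^1(e^{(K+B)|x|}dx)$. Approximating the uniform density within $\varepsilon/2$ in this space gives (16).

Now let $N_1(g)<\infty$ and put $\tilde g=g-Tg'$. By (12), $\tilde g'=-T_1g'$ and $N_2(\tilde g)\le C_1N_1(g)$. Taking $\varepsilon=1/(2C_1)$ in (16), we obtain

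$$g=Tg'+\phi*(q_\varepsilon*\tilde g)+g^\circ,\qquad N_1(g^\circ)\le\tfrac12N_1(g).$$

Repeat the step with $g^\circ$ and sum the geometric series. This gives

$$g=Tv+\phi*s,\qquad N_0(v)+N_0(s)\le C_2N_1(g). \tag{17}$$

Apply (17) to $g=\chi_j-\phi*q_{\varepsilon'}*\chi_j$, and call the resulting functions $v^{(j)}$ and $s^{(j)}$. By (16) and lemma 7, $N_1(g)\le C\varepsilon'$. Put $g_j=q_{\varepsilon'}*\chi_j+s^{(j)}$. Then

$$\phi*g_j=\chi_j-Tv^{(j)},\qquad |Tv^{(j)}|\le C\varepsilon'\Omega_j,$$

with $C$ independent of $\varepsilon'$. For a small fixed $\varepsilon'$ we get $\phi*g_j\asymp\Omega_j$. Finally, take $w_j=(\eta_j-\eta_{j+1})v_0+v^{(j)}-v^{(j+1)}$. ∎

The next lemma is a stability estimate for the posterior median.

**Lemma 9**
*There is $\kappa\in(0,1/2]$ such that, for every finitely supported $H$,*

$$\Big|\frac{h(y+1)}{p(y+1)}-\frac{h(y)}{p(y)}\Big|\le C\,\mathcal E_\kappa(y),\qquad \mathcal E_\kappa(y)=\int e^{-\kappa|u-y|}\,\frac{|\xi(u)|}{p(u)}\,du .$$

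*Proof of lemma 9.* Put $\mathcal E=\mathcal E_{1/2}$, $\rho=r_H/r_G$ and $a(y)=\int\chi_y\,dH$. Both $\rho$ and $a$ are bounded. By lemma 7 and (11), $|a'|\le C\mathcal E$. Therefore

$$|a(x)-a(y)|\le Ce^{|x-y|/2}\,\mathcal E(y). \tag{18}$$

Apply (14) to the following three functions $\chi$ of $\theta$:

$$\frac{|\theta-m(y)|\,\phi(y-\theta)}{r_G(y)},\qquad\chi_y(\theta),\qquad\frac{\phi(y-\theta)}{p(y)} .$$

Each is non-negative and has $G$-integral one. Each is bounded, together with its derivative, by $Ce^{-|\theta-y|}/p(\theta)$. Their $H$-integrals are $\rho(y)$, $a(y)$ and $h(y)/p(y)$.

By (14) and (11), these integrals equal $\int P_l(y,x)\rho(x)\,dx+O(\mathcal E(y))$ for $l=1,2,3$ respectively, where

$$P_l(y,x)=\frac{\chi(m(x))\,r_G(x)}{2\phi(x-m(x))}\le Ce^{-|x-y|}.$$

Each $P_l(y,\cdot)$ is a probability density, by (14) with $H=G$. In view of (18), the function $z=\rho-a$ satisfies

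$$z=P_1z+O(\mathcal E),\qquad P_2z=O(\mathcal E),\qquad h/p-a=P_3z+O(\mathcal E). \tag{19}$$

Choose $M\ge2A+1$ so large that $P_2(y+2M,\cdot)$ always gives mass at least $3/4$ to $J=[y+M,y+3M]$. For $x\in J$ we have $m(x)-m(y)\ge1$, so $P_1(y,x)\ge c$. Hence $P_1(y,x)\ge\varepsilon P_2(y+2M,x)$ on $J$, for a constant $\varepsilon>0$.

The kernel $Q(y,x)=|P_1(y,x)-\varepsilon P_2(y+2M,x)|$ then has mass at most $1-\varepsilon/2$. It is also bounded by $Ce^{-|x-y|}$. So for small $\kappa$,

$$\int Q(y,x)\,e^{\kappa|x-y|}\,dx\le1-\varepsilon/4 .$$

The first two relations in (19) give $|z|\le Q|z|+C\mathcal E$. Fix $y$ and let $Z=\sup_xe^{-\kappa|x-y|}|z(x)|$, which is finite. Since $e^{-\kappa|x-y|}\mathcal E(x)\le\mathcal E_\kappa(y)$, we get

$$Z\le(1-\varepsilon/4)Z+C\mathcal E_\kappa(y).$$

Thus $|z|\le C\mathcal E_\kappa$. The last relation in (19) now gives $|h/p-a|\le C\mathcal E_\kappa$, and (18) finishes the proof. ∎

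We return to dimension $d$, where constants may depend on $G$ and $d$ but not on $H$. For a coordinate $i$ and $z\in\mathbb R^{d-1}$, define the one-dimensional prior

$$G^{i,z}(S)=\int I(\theta_i\in S)\,\phi(z-\theta_{-i})\,G(d\theta),$$

and define $H^{i,z}$ in the same way. The marginal and the median of $G^{i,z}$ are the restrictions of $p$ and $m_i$ to the line $y_{-i}=z$. In particular $G^{i,z}$ satisfies (3) with the same $B$, and

$$\Delta(m,H)=\sum_i\int\Delta\big(m_i(\cdot,z),H^{i,z}\big)\,dz. \tag{20}$$

**Proof of theorem 2**

*1. Complete class.* Lemma 4 gives priors $H_k$ with marginals $h_k\ge\phi$ and $\Delta(\delta,H_k)\to0$. Hence $D_{H_k}\to0$ in $L^1_{\rm loc}$. Apply lemmas 3 and 1.

*2. Admissibility.* We use the method of Blyth (1951), with priors of the form $g^2G$ as in Brown (1971). Let $\psi$ be a test function in (4), and let $\omega_d(x)=\prod_i\omega(x_i)$. Put

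$$g=\omega_d*\psi,\qquad s=\omega_d*|\nabla\psi|,\qquad H=g^2G .$$

Both $\log g$ and $\log s$ are $K$-Lipschitz for $\|\cdot\|$, and $|\nabla g|\le s$. Since $K>B$, the measure $H$ is finite and $\omega_d*p\le Cp$. Jensen's inequality then gives $\int s^2p\le C\int|\nabla\psi|^2p$.

We have $|g^2(\theta)-g^2(y)|\le2|\theta-y|\,e^{2K\|\theta-y\|}g(y)s(y)$. Fix $i$ and $z$, and write $F_G$ and $F_H$ for the functions attached to $G^{i,z}$ and $H^{i,z}$. By (7), at $y=(y_i,z)$,

$$|F_H(y_i,u)-g^2(y)F_G(y_i,u)|\le C\,g(y)s(y)p(y). \tag{21}$$

The bound (7) and the Lipschitz property of $\log g$ also give $E_H(|\theta_i-y_i|\mid y)\le C$. So there is a constant $A'$ such that the indicator in (13) vanishes for $|y_i-u|>A'$.

Where the indicator equals one, $F_H$ and $F_G$ have opposite signs. Put $x=(u,z)$. Then (21) and (10) give

$$|F_H|\le Cg(x)s(x)p(x),\qquad|y_i-\lambda(u)|\le Cs(x)/g(x).$$

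The integral over $y_i$ in (13) is therefore at most $Cs^2(x)p(x)$. By (20),

$$\Delta(m,H)\le C\int|\nabla\psi|^2p .$$

Now take test functions $\psi_k$ for which the right side tends to zero. By the Poincaré inequality, $\psi_k\to1$ in $L^2_{\rm loc}$. Hence $g_k\to1$ pointwise, and $g_k\le1$.

Suppose that $R(\cdot,\delta)\le R(\cdot,m)$. Then $\Delta(\delta,H_k)\le\Delta(m,H_k)\to0$. For the estimator $\delta$,

$$h_k(y)D_{H_k}(y)\ge\int\{L(\delta(y),\theta)-L(m(y),\theta)\}\,\phi(y-\theta)\,g_k^2\,dG\ \longrightarrow\ p(y)D_G(y).$$

Fatou's lemma gives $D_G=0$ almost everywhere. The median is unique almost everywhere, so $\delta=m$ almost everywhere. ∎

**Proof of theorem 3**

Take $H$ from lemma 4, with $\Delta(m,H)\le\varepsilon$. For $x\in\mathbb R^d$, let $\xi_i(x)$ and $\bar h_i(x)$ be the functions of lemma 5 for the pair $G^{i,z},H^{i,z}$, where $z=x_{-i}$ and $u=x_i$. By (13) and (20),

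$$\sum_i\int\xi_i^2/\bar h_i\,dx\le C\varepsilon. \tag{22}$$

Let $\Omega_y(x)=e^{-\alpha\|x-y\|}/p(x)$, where $\alpha>0$ is specified below. We construct a function $a$ on $\mathbb R^d$ such that

$$a(y)\asymp\int\Omega_y\,dH,\qquad|a(y+e_i)-a(y)|\le C\int\Omega_y\,|\xi_i|\,dx. \tag{23}$$

*1. Product priors.* Take $\alpha=K$. Let $g^{(i)}_j$ and $w^{(i)}_j$ be the functions of lemma 8 for the $i$th factor. For $j\in\mathbb Z^d$ put

$$a(j)=\int\prod_i\big(\phi*g^{(i)}_{j_i}\big)(\theta_i)\,H(d\theta),$$

and let $a(y)=a(\lfloor y\rfloor)$. The first relation in (23) follows from lemma 8.

The prior $G^{i,z}$ is a multiple of the $i$th factor, so its operator $T$ does not depend on $z$. Hence

$$a(j+e_i)-a(j)=\int\prod_{l\ne i}g^{(l)}_{j_l}(z_l)\,\Big(\int Tw^{(i)}_{j_i}\,dH^{i,z}\Big)\,dz .$$

The second relation follows from (11).

*2. Arbitrary priors satisfying* (3). Take $\alpha=\kappa/2$, with $\kappa$ from lemma 9, and put $a(y)=\int\Omega_y\,h\,dx$. The first relation holds because $\phi*\Omega_y\asymp\Omega_y$.

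The function $a$ is the convolution of $h/p$ with $e^{-\alpha\|\cdot\|}$. Apply lemma 9 on each line parallel to $e_i$, and use $e^{-\kappa|\cdot|}*e^{-\alpha|\cdot|}\le Ce^{-\alpha|\cdot|}$. This gives the second relation.

*3. From* (23) *to recurrence.* Let $q$ be a positive function with Lipschitz logarithm such that

$$\sup_x\int q(y)\,\Omega_y(x)\,dy<\infty. \tag{24}$$

We show that $q$ is recurrent. Since $\log\Omega_y$ is Lipschitz, $\int\Omega_y\bar h_i\,dx\le C\int\Omega_y\,dH\le Ca(y)$. By (23) and the Cauchy–Schwarz inequality,

$$\Big(\sqrt{a(y+e_i)}-\sqrt{a(y)}\Big)^2\le\frac{\{a(y+e_i)-a(y)\}^2}{a(y)}\le C\int\Omega_y\,\frac{\xi_i^2}{\bar h_i}\,dx .$$

By (22) and (24), the left side has integral at most $C\varepsilon$ against $q$.

Let $\psi(y)=\int_{[0,1]^d}\sqrt{a(y+x)}\,dx$. Then $\psi$ is locally Lipschitz, and $\partial_i\psi$ is a local average of the differences just estimated. Hence $\int|\nabla\psi|^2q\le C\varepsilon$. By (23) and (24), we also have $\int\psi^2q\le CH(\mathbb R^d)<\infty$.

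Because $H\{0\}=1$, we have $\psi\ge c_0$ on $[-1,1]^d$, with $c_0$ independent of $\varepsilon$. Multiply $\min(1,\psi/c_0)$ by a cut-off function with sufficiently small gradient. The result is a test function for (4) with energy at most $C\varepsilon$. Thus $q$ is recurrent.

*4. Conclusion.* In case (a), $\alpha=K>B$, so $q=p$ satisfies (24).

In the other cases take $q(y)=\inf_xp(x)e^{\alpha|x-y|/2}$, which satisfies (24). If this function vanished, the argument would say nothing, so we check its positivity where it is used.

Under (c) we have $q\asymp p$, and $p$ is recurrent.

Under (b), suppose that $p$ is not recurrent, so that $\int_0^\infty(1+s)^{1-d}p(s)^{-1}ds<\infty$. The function $q$ is radial, and (3) gives

$$\frac1{q(r)}\le C\int_0^\infty\frac{e^{-\alpha|r-s|/2}}{p(s)}\,ds<\infty .$$

So $q$ is positive, and it is recurrent by step 3. But the same inequality gives $\int_1^\infty dr/\{r^{d-1}q(r)\}<\infty$, a contradiction. ∎

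**Proof of theorem 4**

If the estimator is admissible, then it is a posterior median by theorem 2. So each $m_i$ has a non-decreasing version.

For non-decreasing rules, bounded risk forces $m_i(y)-y$ to be bounded, because the $i$th component of the risk at $\theta_i=y$ is at least $|m_i(y)-y|/2$. By lemma 2 the rules have priors, and by lemma 1 any such priors satisfy (3). Their product has the given estimator as its posterior median. Apply theorems 2 and 3(a). ∎

**Proofs of corollaries 2 and 3**

We use the following comparison.

**Lemma 10**
*Let $G_1$ and $G_2$ be priors on $\mathbb R$ satisfying* (3), *with medians $m_1,m_2$ and marginals $p_1,p_2$. If $\int_0^\infty(m_1-m_2)_+\,dy<\infty$, then $p_1/p_2$ is bounded on $[0,\infty)$.*

*Proof of lemma 10.* Use a common $B$. Take $\chi_t$ from lemma 7 for $G_2$, and put $a(t)=\int\chi_t\,dG_1$. By (9), $a\asymp p_1/p_2$.

By (10) for $G_1$, the imbalance of $G_1$ relative to $G_2$ is at most $Cp_1(\lambda_2-\lambda_1)_+$. Lemma 7 and the equality in (11) then give

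$$a'(t)\le C\,a(t)\int e^{-|u-t|}\{\lambda_2(u)-\lambda_1(u)\}_+\,du .$$

The function $\lambda_2-\lambda_1$ is bounded. Its positive part is integrable at $+\infty$, because it measures the same area as $(m_1-m_2)_+$. Hence $\log a$ is bounded above on $[0,\infty)$. ∎

Reflection gives the corresponding statement on the negative half-line.

For corollary 2, compare with Lebesgue measure, whose median is $y$. Each $p_i$ is bounded, and bounded functions are recurrent when $d\le2$.

For corollary 3, compare with the prior density $\pi(\theta)=(1+\theta^2)^{-\gamma/2}$. Its marginal is comparable to $(1+|y|)^{-\gamma}$. Taylor's formula gives

$$\pi(y+x)/\pi(y)=1-\gamma x/y+O(y^{-2}e^{C|x|}).$$

So the posterior of $\theta-y$ is within $O(y^{-2})$ of $N(-\gamma/y,1)$ in total variation, and the posterior median is $y-\gamma/y+O(y^{-2})$. By lemma 10, $p_i\asymp(1+|y|)^{-\gamma_i}$ when $\gamma_i$ is finite. When $\gamma_i=\infty$, comparison with $\gamma=2$ shows that $p_i$ is integrable.

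An integrable factor does not affect recurrence. In one direction, use test functions that do not depend on its variable, and then cut them off. In the other, average the test function over $[-1,1]$ in that variable. We may therefore assume that $p(y)=\prod_i(1+|y_i|)^{-\gamma_i}$ with all $\gamma_i\le1$.

Let $N$ be the number of indices equal to one, and put

$$V_i(r)=\int_0^r(1+x)^{-\gamma_i}dx,\qquad V=\prod_iV_i .$$

Then $V(r)\asymp r^{d^*}(\log r)^N$ for large $r$, and $V'\le CV/r$. It remains to show that $p$ is recurrent exactly when $\int_1^\infty r\,dr/V(r)=\infty$.

If this integral diverges, then so does $\int_1^\infty dr/V'(r)$. Test functions of $\max_i|y_i|$ then give (4).

Suppose it converges. For $U$ uniform on $[0,1]^d$, define a path by $V_i(y_i(r))=U_iV_i(r)$ for $r\ge1$. It starts in $[0,1]^d$, tends to infinity, and has $0\le y_i'(r)\le1$. The point $y(r)$ has density $p/V(r)$ on $[0,r]^d$. Integrating a test function along the path and averaging over $U$, we get

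$$1\le\int_{[0,\infty)^d}\|\nabla\psi(y)\|\,\Gamma(\max_iy_i)\,p(y)\,dy,\qquad\Gamma(r)=\int_{\max(r,1)}^\infty\frac{ds}{V(s)} .$$

Here $d^*\ge2$, so $\Gamma(r)\le Cr/V(r)$ for $r\ge1$. Hence $\int\Gamma^2dV\le C+C\int_1^\infty r\,dr/V(r)<\infty$. By the Cauchy–Schwarz inequality, the infimum in (4) is positive. ∎
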